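# Coding Across Files Is Worth at Most One File of Cache: Linear Placement in Memoryless Networks, and One Linear Stage in the Maddah-Ali–Niesen Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal load of coded caching is known when caches hold uncoded pieces of the files. This paper bounds what can be gained by storing combinations of different files.

First, consider any memoryless network with $K$ cache-aided users. Every scheme with linear placement, $N$ files and caches of $M$ files can be converted into one that encodes each file separately. The new scheme stores a fraction $(M+1)/N$ of each file, serves a library of any size, and has no larger load. The conversion folds all $N^K$ delivery problems into a single index coding problem.

Second, consider the shared link with equal caches. Suppose that at least one of placement, delivery and decoding is linear, while the other two are arbitrary. For all $N$, $K$ and $M$, the load is then at least that of the uncoded Maddah-Ali–Niesen scheme with caches of $M+1$ files. If $N\ge (K^3-K)/2$, the extra file is not needed, and that scheme has the optimal worst-case load in this class at every cache size.

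Within this class, the known factor of about two between uncoded and coded placement therefore tends to one as $M$ grows, uniformly in $N$ and $K$. Schemes that code across files and are nonlinear in all three stages remain open.

## I. Introduction

Caching moves traffic from busy hours to quiet ones. Users store data before they know what they will request, and the server later supplies what is missing. Maddah-Ali and Niesen (MAN) [1] showed that, on a shared link, well chosen caches let each transmission serve many users.

Wan, Tuninetti and Piantanida [2] proved that the MAN scheme is optimal under uncoded placement when there are at least as many files as users. Their method treats each demand vector as an index coding (IC) problem. They concluded that further gains must come from coded placement. Their method cannot measure those gains, because a cache that mixes files is no longer side information about individual messages. *This paper shows that one extra file of cache restores the connection to IC for every linear placement, and for every placement that is decoded linearly.*

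### A. Past Work

*Uncoded placement.* The exact shared-link tradeoff under this constraint is given in [2], [3].

*Gains from coded placement.* The schemes in [1], [5]–[8] beat uncoded placement for certain parameters. All of them store linear combinations of different files.

*Converse bounds for arbitrary placement.* Yu, Maddah-Ali and Avestimehr [4] proved that uncoded placement is within a factor $2.00884$ of optimal. They also showed that the MAN scheme is optimal as $N\to\infty$ if $KM/N\le1$ or $KM/N\ge\lceil (K-3)/2\rceil$. This covers every cache size only for $K\le5$. The case $K=2$ is solved in [9].

*Converse bounds for restricted coded placement.* Cao and Xu [10] treat linear schemes with $N=K=3$. Tuninetti [11] treats placements in which each user encodes its own row of every file.

*Sources of the techniques.* Lemma 2 adapts the conditional-copy argument of Tian [12] for regenerating codes, which builds on [13]. The shifting demands in Lemma 3, and the form of the resulting bound, come from [4, Theorem 4] and its proof. The subspace intersections in Appendix A are related to those in [13], [14]. The labels in Section III resemble the arrays of [15]. Running a given scheme on a transformed library also appears in [11].

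### B. Main Contributions

| Setting | Assumption | Result |
|---|---|---|
| Any memoryless network | Linear placement | One extra file replaces all coding across files |
| Shared link, equal caches | One linear stage | $R\ge R_{\rm MAN}(M+1)$ |
| The same, with $N\ge(K^3-K)/2$ | One linear stage | The optimal worst-case load is $R_{\rm MAN}(M)$ |

1. *A reduction from coded placement to IC.* Theorem 1 uses a given scheme as a black box. For linear placement, it applies even to networks whose optimal load is unknown. Its overhead of one file cannot be reduced.
2. *A converse for schemes with one linear stage.* Theorem 2 holds on the shared link for every $K$. If delivery or decoding is linear, the caches may be arbitrary functions of the whole library.

### C. Paper Outline

Section II gives the models. Section III proves the reduction, and Section IV the converse bounds. Section V concludes. Three proofs are in the appendices.

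## II. System Models and Some Known Results

### A. Notation

We write $[n]=\{1,\dots,n\}$ and $W_{>i}=(W_l:l>i)$, and similarly for other ranges. Entropies are measured in symbols of a finite field $\mathbb F_q$. Throughout, $N,K\ge2$ are fixed while the file length $B$ grows.

### B. The Caching Problem: Definition

- The server holds a library $\mathbf F=(F_1,\dots,F_N)$ of independent files, each uniform on $\mathbb F_q^B$.
- User $k\in[K]$ stores $Z_k=\phi_k(\mathbf F)$, which has at most $M_kB$ symbols. Caches are *equal* if $M_k=M$ for all $k$.
- A demand vector $\mathbf d\in[N]^K$ is announced to everyone. The server broadcasts $X_{\mathbf d}=\psi_{\mathbf d}(\mathbf F)\in\mathbb F_q^{n_{\mathbf d}}$.
- User $k$ estimates $F_{d_k}$ by $\mu_{k,\mathbf d}(X_{\mathbf d},Z_k)$.

Let $P_e$ be the maximum over $\mathbf d$ of the probability that some user errs. The worst-case and average loads are
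$$R=\max_{\mathbf d}\frac{n_{\mathbf d}}B,\qquad \bar R=\frac1{N^K}\sum_{\mathbf d}\frac{n_{\mathbf d}}B .$$
A load is *achievable* if it is a limit along schemes with $B\to\infty$ and $P_e\to0$.

This is the *shared-link* model. More generally, the link may be replaced by a *memoryless network* joining the server, the users and possibly relays without caches. Each node may transmit any function of $\mathbf d$, of what it stores and of what it has received. Then $n_{\mathbf d}$ counts network uses. Noisy broadcast channels, relay networks and device-to-device networks are examples.

**Definition 1 (Linear stages).** A scheme has *linear placement* if every $\phi_k$ is linear. A shared-link scheme has *linear delivery* if every $\psi_{\mathbf d}$ is linear. It has *linear decoding* if
$$\mu_{k,\mathbf d}(x,z)=D_{k,\mathbf d}\,x+\eta_{k,\mathbf d}(z)\tag{1}$$
for some matrices $D_{k,\mathbf d}$ and arbitrary functions $\eta_{k,\mathbf d}$. It has *one linear stage* if at least one of the three properties holds.

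Note that (1) requires linearity only in the broadcast.

**Definition 2 (File-wise placement).** A placement is *file-wise* if $Z_k=(\phi_{k,1}(F_1),\dots,\phi_{k,N}(F_N))$ for arbitrary functions whose output lengths sum to at most $M_kB$.

### C. The Caching Problem: MAN Achievability

With equal caches, the scheme of [1] attains the points $(M,R)=\big(\frac{tN}K,\frac{K-t}{t+1}\big)$ for $t=0,\dots,K$. Memory sharing gives
$$R_{\rm MAN}(M)=\max\Big\{0,\ \max_{r\in[K]}\frac{(K+1)(2r-KM/N)}{r(r+1)}-1\Big\},\tag{2}$$
where the $r$-th line passes through the points $t=r-1$ and $t=r$. Put $c_r=rK-\binom r2$. For $R\ge0$, the inequality $R\ge R_{\rm MAN}(M)$ is equivalent to
$$\binom{r+1}2R+\binom{K+1}2\frac MN\ge c_r\quad\text{for all }r\in[K].\tag{3}$$

### D. The Index Coding Problem with Coded Side Information

There are independent messages $W_1,\dots,W_K$ on finite alphabets. User $j$ knows $S_j=(S_{j,1},\dots,S_{j,K})$, where $S_{j,i}$ is a function of $W_i$. For a permutation $\pi$ of $[K]$, a *$(\pi,\rho,\delta)$-code* is a function $X$ of the messages such that
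$$H(X)\le\rho,\qquad H(W_{\pi(j)}\mid X,S_j)\le\delta\quad\text{for all }j .$$

## III. Reduction from Coded Placement to Index Coding

### A. Theorem Statement

**Theorem 1.** *Consider a scheme with $N$ files, cache sizes $M_1,\dots,M_K$, average load $\bar R$ and error probability $P_e$. Assume that it has either*

*(a) linear placement, on any memoryless network, or*

*(b) linear decoding, on the shared link.*

*Then, for any number of files of length $N^{K+1}B$, the same network admits a scheme with the following properties.*

- *The placement is file-wise. User $j$ applies the same map to every file, and stores at most $(M_j+1)/N$ symbols per file symbol. In case (a), this map is linear.*
- *Every demand vector is served with load $\frac{N-1}N\bar R$.*
- *The error probability is at most $KN^{K+1}P_e$.*

### B. An Example

Let $N=K=2$, with any linear placement $\phi_1,\phi_2$. A new file consists of four old libraries, labeled $11,12,21,22$. We call the old files inside a library its *blocks*. For the library labeled $e_1e_2$, user $j$ stores the output of $\phi_j$ and also block $e_j$.

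Suppose users 1 and 2 request the new files $U$ and $V$. The server runs the old scheme four times.

| Old demand | Library used | User 1 learns | User 2 learns |
|---|---|---|---|
| $(1,1)$ | $U_{21}+V_{12}$ | block 1 of $U_{21}$ | block 1 of $V_{12}$ |
| $(1,2)$ | $U_{22}+V_{11}$ | block 1 of $U_{22}$ | block 2 of $V_{11}$ |
| $(2,1)$ | $U_{11}+V_{22}$ | block 2 of $U_{11}$ | block 1 of $V_{22}$ |
| $(2,2)$ | $U_{12}+V_{21}$ | block 2 of $U_{12}$ | block 2 of $V_{21}$ |

In the first run, user 1 computes $\phi_1(U_{21}+V_{12})$ by linearity and decodes block 1 of the sum. It then subtracts block 1 of $V_{12}$, which it stores. The other entries follow in the same way. After four runs, both users have all their missing blocks.

### C. Proof of Theorem 1

We isolate the combinatorial structure, since it is used again in Appendix B.

**Definition 3 (Folding).** A *folding* consists of a finite set $\mathcal E$ of labels, sets $\mathcal P_{e,j}\subseteq[N]$ for $e\in\mathcal E$ and $j\in[K]$, and a finite set $\mathcal T$ of slots. Each slot $\tau$ has a demand vector $\mathbf d(\tau)$ and $K$ distinct labels $e(\tau,1),\dots,e(\tau,K)$. We require:

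- **(F1)** $d_j(\tau)\in\mathcal P_{e(\tau,k),j}$ whenever $k\ne j$.
- **(F2)** For all $j$, $e$ and $n\notin\mathcal P_{e,j}$, some slot has $e(\tau,j)=e$ and $d_j(\tau)=n$.

A folding and a scheme define a *folded system*. Each new file consists of independent uniform libraries, one for each label. For the library $\mathbf F$ with label $e$, user $j$ stores $\phi_j(\mathbf F)$ and the blocks $(F_n:n\in\mathcal P_{e,j})$. Set
$$\rho=\sum_{\tau\in\mathcal T}n_{\mathbf d(\tau)}.\tag{4}$$

**Lemma 1.** *Under (a) or (b), every demand of the folded system can be served with $\rho$ network uses and error probability at most $K|\mathcal T|P_e$.*

*Proof.* Fix a slot $\tau$ and write $\mathbf d=\mathbf d(\tau)$. Let $\mathbf F^{(k)}$ be the library with label $e(\tau,k)$ in the new file requested by user $k$. Put
$$\mathbf F^\tau=\sum_{k=1}^K\mathbf F^{(k)}.$$
The labels are distinct, so the summands are independent even if some requests coincide. Hence $\mathbf F^\tau$ is uniform.

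Under (a), user $j$ computes $\phi_j(\mathbf F^\tau)=\sum_k\phi_j(\mathbf F^{(k)})$. All nodes then run the old scheme on $\mathbf F^\tau$ with demand $\mathbf d$. Except with probability at most $P_e$, every user $j$ obtains $F^\tau_{d_j}$.

Under (b), the server sends $X_\tau=\sum_k\psi_{\mathbf d}(\mathbf F^{(k)})$. User $j$ computes
$$D_{j,\mathbf d}X_\tau+\sum_k\eta_{j,\mathbf d}\big(\phi_j(\mathbf F^{(k)})\big).\tag{5}$$
This is the sum of its $K$ old estimates. Except with probability at most $KP_e$, it equals $F^\tau_{d_j}$ for every $j$.

By (F1), user $j$ stores $F^{(k)}_{d_j}$ for all $k\ne j$. Subtracting these blocks leaves $F^{(j)}_{d_j}$. By (F2), the slots supply all its missing blocks. A union bound over the slots finishes the proof. ∎

To prove Theorem 1, compute in $[N]$ modulo $N$, and let $\mathbf u_k$ be the $k$-th unit vector. Take
$$\mathcal E=[N]^K,\qquad \mathcal P_{e,j}=\{e_j\},\qquad \mathcal T=[N]^K\times[N-1].\tag{6}$$
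Slot $(\mathbf d,s)$ has demand $\mathbf d$ and labels $\mathbf d+s\mathbf u_k$ for $k\in[K]$. These labels are distinct because $s\not\equiv0$.

For $k\ne j$, the $j$-th coordinate of $\mathbf d+s\mathbf u_k$ is $d_j$, which gives (F1). Given $e$ and $n\ne e_j$, the choice $s\equiv e_j-n$ and $\mathbf d=e-s\mathbf u_j$ gives (F2).

A new file has $L=N^{K+1}B$ symbols. User $j$ stores at most $N^K(M_j+1)B$ symbols for it, and
$$\rho=(N-1)\sum_{\mathbf d}n_{\mathbf d}=\frac{N-1}N\bar R L .$$
Lemma 1 completes the proof. ∎

### D. Remarks

*a) On the overhead.* Start from the cacheless scheme that broadcasts the whole library. Theorem 1 turns it into an uncoded placement with cache fraction $1/N$ and load $N-1$, for every $K$. The coded caching gain is thus itself a special case of the theorem.

This also shows that $M_j+1$ cannot be replaced by $M_j+c$ with $0<c<1$. By Theorem 3 below, with at least $K$ files, a file-wise placement of fraction $c/N$ needs load at least $N/c-1-o(1)$ as $K\to\infty$. This exceeds $N-1$.

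*b) On large libraries.* Fix a memoryless network. Let $G_N(m)$ be its optimal worst-case load under linear placement with equal cache fraction $m$. Let $G(m)$ be the optimum over schemes for any library size in which each user applies one linear map to every file. Theorem 1 gives
$$G(m+1/N)\le G_N(m)\le G(m).$$
So, wherever $G$ is continuous, the gain from linear coding across files vanishes as $N\to\infty$.

## IV. Converse Bounds for the Shared Link

### A. Theorem Statement

**Theorem 2.** *Let $R$ and $\bar R$ be worst-case and average loads achieved on the shared link by schemes with one linear stage.*

*(a) For any cache sizes and every $r\in[K]$,*
$$\binom{r+1}2\frac{N-1}N\bar R+\sum_{j=1}^K j\,\frac{M_j+1}N\ge c_r .$$
*In particular, for equal caches, $R\ge\bar R\ge\frac N{N-1}R_{\rm MAN}(M+1)$.*

*(b) For equal caches and $N\ge(K^3-K)/2$, we have $R\ge R_{\rm MAN}(M)$.*

**Corollary 1.** *Let $R^\star_{\rm lin}(M)$ be the optimal worst-case shared-link load with equal caches and one linear stage. For all $N$ and $K$,*
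$$R_{\rm MAN}(M+1)\le R^\star_{\rm lin}(M)\le R_{\rm MAN}(M),$$
*with equality on the right if $N\ge(K^3-K)/2$. Moreover, for $1<M\le N$,*
$$R^\star_{\rm lin}(M)\ge\big(1-M^{-1/2}\big)R_{\rm MAN}(M).$$

The corollary is proved in Appendix C. The IC bound behind Theorem 2 also gives the following result, which assumes no linearity.

**Theorem 3.** *On the shared link with $N\ge K$ and file-wise placement, every achievable worst-case load satisfies*
$$\binom{r+1}2R+\sum_{j=1}^K j\,\frac{M_j}N\ge c_r\qquad\text{for all }r\in[K].$$
*For equal caches, the optimal load under these assumptions is therefore $R_{\rm MAN}(M)$.*

### B. A Converse Bound for Index Coding

The argument uses a genie that reveals information in rounds while keeping the messages independent.

**Definition 4.** A *state* is a tuple $Y=(Y_1,\dots,Y_K)$ of finite-valued random variables such that the pairs $(W_i,Y_i)$ are independent. A state $Y'$ is a *$(\pi,\rho,\delta)$-successor* of $Y$ if $H(W_i|Y'_i)\le H(W_i|Y_i)$ for all $i$, if
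$$\sum_iH(W_i|Y_i')\ge\sum_iH(W_i|Y_i)-\rho,\tag{7}$$
and if, for every user $j$ and $i=\pi(j)$,
$$H(W_i|Y'_i)\le\sum_{l\le i}H(S_{j,l}|Y_l)-\sum_{l<i}H(S_{j,l}|Y'_l)+\delta.\tag{8}$$

**Lemma 2.** *If a $(\pi,\rho,\delta)$-code $X$ exists, then every state $Y$ has a $(\pi,\rho,\delta)$-successor.*

*Proof.* Put $T_i=(X,Y,W_{>i})$. Generate $Y'_i$ from $W_i$, independently for each $i$, so that $(W_i,Y_i')$ has the law of $(W_i,T_i)$. Then $Y'$ is a state. Every function of $W_i$ has the same entropy given $Y_i'$ as given $T_i$.

Since $T_i$ contains $Y_i$, we have $H(W_i|T_i)\le H(W_i|Y_i)$. By the chain rule,
$$\sum_iH(W_i|T_i)=H(W_1,\dots,W_K|X,Y)\ge\sum_iH(W_i|Y_i)-\rho,$$
which is (7).

Let $i=\pi(j)$. The pair $(T_i,S_{j,\le i})$ determines $(X,S_j)$, so $H(W_i|T_i,S_{j,\le i})\le\delta$. Therefore
$$\begin{aligned}
\sum_{l\le i}H(S_{j,l}|Y_l)+\delta&\ge H(W_i,S_{j,\le i}|T_i)\\
&=H(W_i|T_i)+H(S_{j,<i}|T_i,W_i)\\
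&\ge H(W_i|T_i)+\sum_{l<i}H(S_{j,l}|T_l).
\end{aligned}$$
The last step applies the chain rule in decreasing order of $l$. It uses the fact that $T_l$ determines $T_i$, $W_i$ and $S_{j,>l}$. This proves (8). ∎

For $s\in[K]$, let $\pi_s$ be the cyclic permutation $\pi_s(j)\equiv j-s+1\pmod K$.

**Lemma 3.** *Let $r\in[K]$, and let $Y^0,\dots,Y^r$ be states with $H(W_i|Y^0_i)=L$ for all $i$. Suppose that $Y^s$ is a $(\pi_s,\rho,\delta)$-successor of $Y^{s-1}$ for each $s\in[r]$. Then*
$$\binom{r+1}2\rho+\sum_{j=1}^K\sum_{l\le j}H(S_{j,l}|Y^0_l)+Kr\delta\ge c_rL.\tag{9}$$

*Proof.* Write
$$h_{i,s}=H(W_i|Y_i^s),\qquad \Phi_{j,s}=\sum_{l\le j-s}H(S_{j,l}|Y^s_l)\ge0 .$$
By (7), $\sum_ih_{i,s}\ge KL-s\rho$. Each $h_{i,s}$ is at most $L$, so
$$(K-s+1)L-s\rho\le\sum_{i=1}^{K-s+1}h_{i,s}.\tag{10}$$
For $j\ge s$, inequality (8) reads
$$h_{j-s+1,s}\le\Phi_{j,s-1}-\Phi_{j,s}+\delta.\tag{11}$$
Substituting (11) for $j=s,\dots,K$ into (10) gives
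$$(K-s+1)L-s\rho\le\sum_{j=s}^K(\Phi_{j,s-1}-\Phi_{j,s})+K\delta.\tag{12}$$
Now sum over $s\in[r]$. The left side becomes $c_rL-\binom{r+1}2\rho$. For each $j$, the differences on the right telescope to at most $\Phi_{j,0}$. ∎

### C. Proof of Theorem 3

Take an ordered tuple of $K$ distinct files as the messages. Fix the remaining files at values for which the error probabilities of the demands $\pi_1,\dots,\pi_r$ sum to at most $rP_e$. By Fano's inequality, the broadcasts are $(\pi_s,RB,o(B))$-codes.

Apply Lemmas 2 and 3 with constant $Y^0$ and $L=B$. Averaged over all tuples, $H(S_{j,l})$ is at most $M_jB/N$. Divide the averaged inequality (9) by $B$ and let $B\to\infty$. The statement for equal caches follows from (3). ∎

### D. Proof of Theorem 2

Take $K$ new files of a folded system as the messages. Let $S_{j,i}$ be what user $j$ stores about $W_i$, and let $\rho$ be as in (4).

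With linear placement or linear decoding, Lemma 1 and Fano's inequality give a $(\pi,\rho,o(B))$-code for every $\pi$. Lemma 2 then supplies successors.

With linear delivery, the users need not be able to decode in the folded system. The successors can still be built directly. Call a state *linear* if each $Y_i$ is a linear function of $W_i$.

**Lemma 4.** *If the original scheme has linear delivery, then for every $\pi$, every linear state of a folded system has a linear $(\pi,\rho,o(B))$-successor.*

The proof is in Appendix A.

In all three cases, we can therefore apply Lemma 3 to the folding (6), starting from a constant state. Here
$$L=N^{K+1}B,\qquad \rho=\frac{N-1}N\bar RL,\qquad H(S_{j,l})\le\frac{M_j+1}NL .$$
Dividing (9) by $L$ and letting $B\to\infty$ proves the first claim of (a). The second follows from (3). Part (b) uses a different folding and is proved in Appendix B. ∎

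### E. Remarks

*a) On the library size.* Part (b) needs some condition on $N$. For $N=K=2$, the linear scheme in [1] attains $(M,R)=(1/2,1)$, whereas $R_{\rm MAN}(1/2)=5/4$. The threshold $(K^3-K)/2$ is thus sharp for $K=2$. It is not claimed to be sharp for larger $K$.

*b) On more users than files.* Part (a) also holds for $N<K$. In that regime, coded placement and repeated demands together save at most one file of cache relative to the MAN scheme, provided one stage is linear.

## V. Conclusion

For linear placement in any memoryless network, one extra file per cache removes the need to code across files. On the shared link with equal caches, one linear stage is enough to place the load above $R_{\rm MAN}(M+1)$. When $N\ge(K^3-K)/2$, a scheme that beats the worst-case MAN load must code across files and must be nonlinear in placement, delivery and decoding.

The paper does not decide whether such a scheme exists. Lemmas 2 and 3 need no linearity, but the constructions of successors for folded systems do.

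## Appendix A: Proof of Lemma 4

Process the slots one at a time, appending linear functions to the current $Y_i$. The final state is $Y'$.

Fix a slot $\tau$ with demand $\mathbf d$. Let $\mathbf G_i$ be the library of $W_i$ with label $e(\tau,\pi^{-1}(i))$, and put $x_i=\psi_{\mathbf d}(\mathbf G_i)$. For a space $\mathcal V$ of linear functionals on $\mathbb F_q^{n_{\mathbf d}}$, write $\mathcal Vx=(v(x):v\in\mathcal V)$.

Let $\mathcal V_1$ be the space of all such functionals. For $i=1,\dots,K$, define
$$\mathcal V_{i+1}=\{v\in\mathcal V_i:\ v(x_i)\text{ is a linear function of the current }Y_i\},$$
and then append $\mathcal V_ix_i$ to $Y_i$. These spaces do not depend on the file contents.

By linearity, the step lowers $H(W_i|Y_i)$ by exactly $\dim\mathcal V_i-\dim\mathcal V_{i+1}$. The total decrease in the slot is at most $n_{\mathbf d}$. Summing over the slots gives (7).

Fix a user $j$, and let $i=\pi(j)$ and $l<i$. By (F1), $S_{j,l}$ contains $\phi_j(\mathbf G_l)$ and block $d_j$ of $\mathbf G_l$. Before its update, $Y_l$ determines $\mathcal V_{l+1}x_l$. Since $\mathbf G_l$ has the law of $\mathbf F$,
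$$H(\mathcal V_lx_l\mid Y_l,S_{j,l})\le H(\mathcal V_lX_{\mathbf d}\mid\mathcal V_{l+1}X_{\mathbf d},Z_j,F_{d_j}).\tag{13}$$

The update lowers $H(S_{j,l}|Y_l)$ by $\dim\mathcal V_l-\dim\mathcal V_{l+1}$ minus the left side of (13). The spaces are nested, so the right sides of (13) telescope. The slot therefore lowers $\sum_{l<i}H(S_{j,l}|Y_l)$ by at least
$$\begin{aligned}
n_{\mathbf d}-\dim\mathcal V_i-H(X_{\mathbf d}\mid\mathcal V_iX_{\mathbf d},Z_j,F_{d_j})
&\ge I(X_{\mathbf d};F_{d_j}\mid\mathcal V_iX_{\mathbf d},Z_j)\\
&\ge H(F_{d_j}\mid\mathcal V_iX_{\mathbf d},Z_j)-o(B).
\end{aligned}$$
The first step uses $H(X_{\mathbf d}|\mathcal V_iX_{\mathbf d})\le n_{\mathbf d}-\dim\mathcal V_i$. The second is Fano's inequality.

The pair $(Y_i',S_{j,i})$ contains $\mathcal V_ix_i$ and $\phi_j(\mathbf G_i)$. So the last entropy is at least the entropy of block $d_j$ of $\mathbf G_i$ given $(Y_i',S_{j,i})$. By (F2), these blocks include every block of $W_i$ that user $j$ does not store uncoded. Summing over the slots,
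$$\begin{aligned}
\sum_{l<i}\big[H(S_{j,l}|Y_l)-H(S_{j,l}|Y'_l)\big]+o(B)&\ge H(W_i|Y_i',S_{j,i})\\
&\ge H(W_i|Y_i')-H(S_{j,i}|Y_i),
\end{aligned}$$
where $Y$ again denotes the initial state. This is (8). ∎

## Appendix B: Proof of Theorem 2(b)

*The folding.* The labels are the $(K-1)$-subsets $e\subset[N]$, with $\mathcal P_{e,j}=e$ for every user. Each $K$-subset $\mathcal D\subseteq[N]$ gives $K$ slots, whose demands are the cyclic shifts of the increasing list of $\mathcal D$. The labels of such a slot are $\mathcal D\setminus\{d_k\}$ for $k\in[K]$. Property (F1) is immediate, and (F2) follows by taking $\mathcal D=e\cup\{n\}$.

Let $Y^0_i$ contain, for each label $e$, the blocks of that library of $W_i$ indexed by $e$. This is a linear state, with
$$L=H(W_i|Y_i^0)=\binom N{K-1}(N-K+1)B=|\mathcal T|B,\qquad\rho\le RL .$$
With $e$ and $n$ uniform, and $F_e=(F_n:n\in e)$, define
$$a_j=\frac{\mathbb E_e\,H(Z_j|F_e)}{(N-K+1)B},\qquad b_j=\frac{\mathbb E_n\,I(Z_j;F_n)}B .$$
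Then $H(S_{j,i}|Y^0_i)=a_jL$. Let $a$ and $b$ be the means of $a_j$ and $b_j$ over the users.

Since the files are independent,
$$I(Z_j;F_e)\ge\sum_{n\in e}I(Z_j;F_n),\qquad H(Z_j|F_e)\ge\sum_{n\notin e}I(Z_j;F_n).$$
Averaging gives $M\ge(K-1)b+(N-K+1)a$ and $a\ge b$. Thus
$$a-b\ge0,\qquad a\le\frac MN+\frac{K-1}N(a-b).\tag{14}$$

*A sharper first round.* Build $Y^1,\dots,Y^r$ as in Section IV-D, and recall that $\pi_1$ is the identity. We claim that
$$\Delta:=\sum_{l<K}\big[H(W_l|S_{K,l},Y^0_l)-H(W_l|S_{K,l},Y^1_l)\big]\le\rho-(1-b_K)L+o(B).\tag{15}$$

Put $\gamma_{\mathbf d}=n_{\mathbf d}-H(F_{d_K}|Z_K)$. Every file index occurs equally often as $d_K(\tau)$, so $\sum_\tau\gamma_{\mathbf d(\tau)}=\rho-(1-b_K)L$. Fano's inequality gives
$$H(X_{\mathbf d}|Z_K,F_{d_K})\le\gamma_{\mathbf d}+o(B).\tag{16}$$

With linear delivery, each update lowers $H(W_l|S_{K,l},Y_l)$ by the left side of (13) for $j=K$. The sum over $l<K$ in one slot is at most $H(X_{\mathbf d}|Z_K,F_{d_K})$. Hence (16) gives (15).

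In the other two cases, let $X=(X_\tau)_\tau$ be the folded broadcast. In the notation of Lemma 2, $H(W_l|S_{K,l},Y^1_l)\ge H(W_l|S_K,T_l)$. Independence and the chain rule give
$$\Delta\le I(W_{<K};X\mid S_K,W_K,Y^0)\le\sum_\tau H(X_\tau|S_K,W_K).$$
The pair $(S_K,W_K)$ determines $F^\tau_{d_K}$. Each term is at most $\gamma_{\mathbf d}+o(B)$, for the following reasons.

- With linear placement, the pair also determines $\phi_K(\mathbf F^\tau)$, so (16) applies.
- With linear decoding, (5) shows that the pair determines $D_{K,\mathbf d}X_\tau$ with vanishing error probability. The term is thus at most $n_{\mathbf d}-\operatorname{rank}D_{K,\mathbf d}+o(B)$. By (1) and Fano's inequality, $\operatorname{rank}D_{K,\mathbf d}\ge H(F_{d_K}|Z_K)-o(B)$.

This proves (15).

*Conclusion.* In the notation of Lemma 3, inequality (15) rearranges to
$$KL-\rho\le\sum_{l<K}h_{l,1}+\Phi_{K,0}-\Phi_{K,1}-(a_K-b_K)L+o(B).$$
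Apply (11) with $s=1$ to the users $j<K$. We obtain (12) for $s=1$, with $(a_K-b_K)L$ subtracted from its right side, up to $o(B)$. Adding (12) for $s=2,\dots,r$ and dividing by $L$ gives
$$\binom{r+1}2R+\sum_jj\,a_j-(a_K-b_K)\ge c_r-o(1).$$
This holds for every numbering of the users. Average over the numberings and use (14):
$$\binom{r+1}2R+\binom{K+1}2\frac MN+\Big(\frac{K^3-K}{2N}-1\Big)(a-b)\ge c_r-o(1).$$
The last term on the left is nonpositive when $N\ge(K^3-K)/2$. Letting $B\to\infty$ yields (3). ∎

## Appendix C: Proof of Corollary 1

The first two claims follow from Theorem 2, because the MAN scheme is linear.

For the last claim, let $U=R_{\rm MAN}(M)$ and $R=R^\star_{\rm lin}(M)$. We may assume $U>0$. The function
$$g(M)=\frac MN\big(1+R_{\rm MAN}(M)\big)$$
is nondecreasing. Indeed, on the $r$-th segment of (2) it is a positive multiple of $t(2r-t)$, where $t=KM/N\le r$. For $M\ge N$, it equals $M/N$.

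From $g(M+1)\ge g(M)$ and $R\ge R_{\rm MAN}(M+1)$, we get
$$R\ge\frac{MU-1}{M+1}.\tag{17}$$
From $g(M)\le g(N)=1$ and the cut-set bound $R\ge1-M/N$ of [1], we get
$$R\ge\frac U{1+U}.\tag{18}$$
If $U\le1/(\sqrt M-1)$, then (18) gives $R/U\ge1-M^{-1/2}$. Otherwise, (17) gives $R/U\ge1-\sqrt M/(M+1)\ge1-M^{-1/2}$. ∎
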